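# An integral test for the Feynman–Kac iteration on large time intervals, with an application to pairs trading markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Hamiltonian is superlinear, the Feynman–Kac (FK), or Picard, iteration for a Hamilton–Jacobi–Bellman (HJB) equation is usually justified only for a small time interval or small data. We determine when such a restriction is necessary. Let $H$ be a continuous function of the gradient with $H(0)=0$ and at most quadratic growth, and put $\Phi(x)=\sup_z(|H(z)|-|z|^2/x)$. We prove that the iterates for the associated scalar backward equation stay bounded for every horizon and every bounded, possibly path dependent, terminal value if and only if $\int^\infty dx/(1+\Phi(x))=\infty$. For subquadratic $H$ we give upper and lower bounds for the largest admissible horizon which differ only in absolute constants. For convex $H$ the test is equivalent to convergence, and the rate is then super geometric. Finally we treat the investment/consumption problem with power utility in the Ornstein–Uhlenbeck spread market. There the iteration converges on every horizon if the weight of the terminal wealth is large. On any given horizon it diverges doubly exponentially if this weight is small enough.

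**Keywords:** Feynman–Kac mapping, Picard iteration, Hamilton–Jacobi–Bellman equation, backward stochastic differential equation, Osgood condition, Ornstein–Uhlenbeck process, spread market.

## 1 Introduction

This paper concerns the computation of optimal strategies by iterating the FK mapping. One freezes the nonlinear term of the HJB equation, solves the resulting linear equation by an expectation, and repeats. Berdjane and Pergamenshchikov [5] used this method for markets with random coefficients. Albosaily and Pergamenshchikov [1] applied it to pairs trading on a small time interval, with the rate $O(n^{-\delta n})$ for all $\delta<1/2$; see also [2]. The same iteration underlies the forward scheme of Bender and Denk [4] and the multilevel Picard methods [7].

The small interval is not required by the control problem. Kabanov and Kozhevnikov [11] solved the spread problem explicitly for every horizon. More generally, scalar backward equations with quadratic drivers and bounded terminal values are solvable on every horizon (Kobylanski [12]). The question that remains is whether the *method* needs the restriction.

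The known convergence results are sufficient conditions. For Lipschitz drivers, Hutzenthaler, Kruse and Nguyen [9] proved the rate $c^n/\sqrt{n!}$ on every horizon, and showed by an example that the Picard iteration is no faster. Beyond the Lipschitz case the mapping is a contraction for quadratic drivers and small data (Tevzadze [14]), and for strictly subquadratic drivers and small time (Cheridito and Nam [6]). Growth of order $|z|\sqrt{\ln|z|}$ appears as a sufficient condition for solvability in the work of Bahlali [3]. An instability of a different method, the explicit Euler scheme with a driver polynomial in $y$, is exhibited in [13]. We know of no necessary condition for the FK iteration.

Our main result is a necessary and sufficient condition for boundedness of the iterates on all horizons and for all bounded terminal values. It applies to each individual continuous Hamiltonian $H(z)$ with $H(0)=0$ and at most quadratic growth, with no convexity or sign assumption. For $H(z)=|z|\ln^\alpha(e+|z|)$ it holds exactly when $\alpha\le1/2$. It fails for every power $|z|^q$ with $1<q\le2$.

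Sufficiency comes from local estimates of the type used in [6, 14]. The main new point is necessity. We construct two terminal values whose first $n$ iterates agree exactly at the starting time. We then choose between them by a fair coin, which is revealed either slowly or almost at once. This moves the first discrepancy to the next iterate and doubles it. The construction resembles the examples of Hoover and Keisler [8] of processes that cannot be distinguished by $n$ nested conditional expectations. For $H(z)=L|z|$ it also shows that the exponent $1/2$ is optimal in a large class of schemes built from nested expectations under a fixed measure.

These terminal values depend on the path. By separate arguments we prove divergence in two Markov problems: the one-dimensional equation with the logarithmic Hamiltonian above and $\alpha>1/2$, and the spread market with a small weight of terminal wealth.

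Section 2 describes the market and Section 3 collects the parameters. Section 4 introduces the HJB equation and the iteration. The theorems are stated in Section 5. Sections 6 and 7 contain the upper estimates and the constructions, and Section 8 contains the proofs of the theorems. Auxiliary computations are in the Appendix.

## 2 Market model

Let $W$ be a standard Brownian motion and $(\mathcal F_t)$ its augmented filtration. In the market model $W$ is scalar; in the general results it takes values in $\mathbb R^d$. As in [1], the spread $S$ and the wealth $X$ satisfy
$$
dS_t=-\kappa S_t\,dt+\sigma\,dW_t,\qquad dX_t=(rX_t-\kappa_1\alpha_tS_t-c_t)\,dt+\alpha_t\sigma\,dW_t ,
$$
where $\kappa,\sigma>0$, $0\le r\le\kappa$ and $\kappa_1=\kappa+r$. The investor chooses a position $\alpha_t$ and a consumption rate $c_t\ge0$ that keep $X$ nonnegative, and maximizes
$$
\mathbf E\Big(\int_0^Tc_t^\gamma\,dt+\varpi X_T^\gamma\Big),\qquad 0<\gamma<1,\quad \varpi>0 .
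$$

## 3 Main parameters

For the spread market put
$$
\gamma_1=\frac{\sigma^2}{1-\gamma},\quad \gamma_2=\frac{\gamma\kappa_1}{1-\gamma}+\kappa,\quad \gamma_3=\frac{\gamma\kappa_1^2}{(1-\gamma)\sigma^2},\quad \varpi_1=\varpi^{-1/(1-\gamma)},
$$
$$
k=\sqrt{\gamma_2^2-\gamma_1\gamma_3}=\sqrt{\frac{\kappa^2-\gamma r^2}{1-\gamma}} .
$$
Let $g$ solve $g'+\gamma_1g^2-2\gamma_2g+\gamma_3=0$ with $g(T)=0$. As a function of $T-t$ it is increasing and concave, and it stays below $(\gamma_2-k)/\gamma_1$. Hence, with $g_1=\gamma_1g-\gamma_2$,
$$
-\gamma_2\le g_1(t)\le-k,\qquad g(t)\ge g(0)\,(T-t)/T. \tag{3.1}
$$
We also set
$$
A(t)=\int_t^T\Big(\frac{\sigma^2g(u)}2+r\gamma\Big)du,\qquad \mu(u,t)=\exp\int_t^ug_1(v)\,dv .
$$

In the general results the Hamiltonian is a function $H:\mathbb R^d\to\mathbb R$ such that
$$
H\text{ is continuous},\qquad H(0)=0,\qquad \sup_z\frac{|H(z)|}{1+|z|^2}<\infty . \tag{3.2}
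$$
For $x,a>0$ define
$$
\Phi(x)=\sup_{z\in\mathbb R^d}\Big(|H(z)|-\frac{|z|^2}x\Big)\in[0,\infty],\qquad I(a)=\int_a^\infty\frac{dx}{\Phi(x)},
$$
with $1/0=\infty$ and $1/\infty=0$. The function $\Phi$ is nondecreasing and is finite for small $x$. It is finite for all $x$ exactly when $H$ is *subquadratic*, that is, $H(z)=o(|z|^2)$ as $|z|\to\infty$.

For an interval $J=[v,t]$ we write $\|Y\|_{\infty,J}$ for the essential supremum of $\sup_J|Y|$, and
$$
\|F\|_{1,J}=\sup_\tau\Big\|\mathbf E_\tau\int_\tau^t|F_u|\,du\Big\|_\infty,\qquad \|Z\|_{2,J}=\big\||Z|^2\big\|_{1,J}^{1/2}.
$$
Here $\tau$ runs over the stopping times with values in $J$, and $\mathbf E_\tau=\mathbf E(\,\cdot\mid\mathcal F_\tau)$. We omit $J$ when $J=[0,T]$.

## 4 Hamilton–Jacobi–Bellman equation

The value function in the spread market is $\varpi x^\gamma\exp\{s^2g(t)/2+h(s,t)\}$ (see [1, 11]), where
$$
h_t+\frac{\sigma^2}2h_{ss}+sg_1(t)h_s+\Psi_h=0,\qquad h(s,T)=0, \tag{4.1}
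$$
$$
\Psi_h=\frac{\gamma_1}2h_s^2+\frac{\sigma^2g}2+r\gamma+(1-\gamma)\varpi_1\exp\Big\{-\frac{s^2g/2+h}{1-\gamma}\Big\}. \tag{4.2}
$$
The optimal position per unit of wealth is $(sg+h_s-\kappa_1s/\sigma^2)/(1-\gamma)$.

Let $d\eta_u^{s,t}=g_1(u)\eta_u^{s,t}du+\sigma\,dW_u$ with $\eta_t^{s,t}=s$. The FK mapping and the iteration of [1] are
$$
\mathcal L_f(s,t)=\int_t^T\mathbf E\,\Psi_f(\eta^{s,t}_u,u)\,du,\qquad h_0=0,\quad h_{n+1}=\mathcal L_{h_n}. \tag{4.3}
$$
All $h_n$ are nonnegative. By Appendix A.2, the function $h$ is bounded and nonnegative, $h=\mathcal L_h$, and
$$
|h_s|\le b_*:=\varpi_1T\sqrt{g(0)} . \tag{4.4}
$$

For a general Hamiltonian and a bounded $\mathcal F_T$-measurable $\xi$, the probabilistic form of the HJB equation is
$$
Y_t=\xi+\int_t^TH(Z_u)\,du-\int_t^TZ_u\cdot dW_u . \tag{4.5}
$$
The FK iteration starts from $Y^0=0$, $Z^0=0$ and is given by
$$
Y^{n+1}_t=\xi+\int_t^TH(Z^n_u)\,du-\int_t^TZ^{n+1}_u\cdot dW_u . \tag{4.6}
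$$
By (3.2) and Proposition 6.1 below, every iterate is well defined and $\|Y^n\|_\infty+\|Z^n\|_2<\infty$.

Let $P_tF(x)=\mathbf EF(x+W_t)$. If $\xi=\varphi(x+W_T)$ with $\varphi\in C_c^\infty$, then $Y_t^n=u_n(T-t,x+W_t)$, where
$$
u_0=0,\qquad u_{n+1}(t)=P_t\varphi+\int_0^tP_{t-v}H(\nabla u_n(v))\,dv . \tag{4.7}
$$
This is the iteration for the equation $u_t=\frac12\Delta u+H(\nabla u)$.

**Definition 4.1.** The *critical horizon* $T^*(a)$ is the supremum of those $T>0$ for which $\sup_n\|Y^n\|_\infty<\infty$ for every $\mathcal F_T$-measurable $\xi$ with $|\xi|\le a$. We put $\sup\emptyset=0$.

Since $H(0)=0$, this property passes from $T$ to all shorter horizons.

## 5 Main results

We begin with the critical horizon.

**Theorem 5.1.** *Let $H$ satisfy (3.2).*

1. *For all $a>0$, $\;T^*(a)\ge I(12a)/24$.*
2. *If $H$ is subquadratic, then $T^*(a)\le1024\,I(a/64)$ for all $a>0$.*
3. *If $H$ is not subquadratic, then $T^*(a)=0$ for all large $a$.*

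*In cases 2 and 3, for every $T$ above the stated bound there are $\xi$ with $|\xi|\le a$ and $t_*\in(0,T)$ such that $\mathbf E|Y^n_{t_*}|\to\infty$. If $H$ is bounded below, then also $Y_0^n\to+\infty$.*

*Consequently, the iterates are bounded for every $T$ and every bounded $\xi$ if and only if*
$$
\int_1^\infty\frac{dx}{1+\Phi(x)}=\infty . \tag{5.1}
$$

**Remark 5.1.** For $H(z)=|z|^q$ with $1<q<2$ one has $\Phi(x)=c_qx^{q/(2-q)}$, so $T^*(a)$ is of exact order $a^{-2(q-1)/(2-q)}$. For $H(z)=|z|\ln^\alpha(e+|z|)$ with $\alpha\ge0$, the function $\Phi(x)$ is of order $x\ln^{2\alpha}x$ at infinity, so (5.1) means $\alpha\le1/2$. In all these cases (4.5) has a bounded solution for every $T$ by [12].

The next theorem passes from boundedness to convergence.

**Theorem 5.2.** *Assume that $H(0)=0$ and*
$$
|H(z)-H(z')|\le\lambda(|z|+|z'|)\,|z-z'|, \tag{5.2}
$$
*where $\lambda$ is nondecreasing and $\lambda(\rho)=o(\rho)$ as $\rho\to\infty$. If $\sup_n\|Y^n\|_\infty\le M<\infty$, then the iterates converge to a solution of (4.5), and*
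$$
\|Y-Y^n\|_\infty+\|Z-Z^n\|_2\le\varepsilon_n^{\,n},
$$
*where $\varepsilon_n\to0$ depends only on $H,T,M$. If $\lambda(\rho)=O(\rho^\nu)$ with $0\le\nu<1$, then $\varepsilon_n=O(n^{-(1-\nu)/2})$.*

**Remark 5.2.** The Lipschitz constant of a convex $H$ on the ball of radius $\rho$ is at most $2\max_{|z|\le2\rho}|H(z)|/\rho$. So every convex subquadratic $H$ satisfies (5.2). Also, (5.1) forces $H$ to be subquadratic. Therefore, *for convex $H$ satisfying (3.2), the iteration converges in $\|\cdot\|_\infty$ for all horizons and all bounded terminal values if and only if (5.1) holds.*

For Lipschitz $H$ we recover the rate $(C/\sqrt n)^n$ of [9]. We show that a redesign of the steps cannot improve it. A *scheme of depth $n$* consists of vector valued equations
$$
Y^j_t=\psi_j(\xi)+\int_t^Tf_j\big(u,(Y_u^i,Z_u^i)_{1\le i<j}\big)\,du-\int_t^TZ_u^j\,dW_u,\qquad 1\le j\le n, \tag{5.3}
$$
and an output $\widehat Y$, which is a Borel function of $(Y_0^1,\dots,Y_0^n)$. The dimensions and the deterministic Borel functions $\psi_j,f_j$ are arbitrary, provided that $\psi_j(\xi)$ and $\int_0^T|f_j|\,du$ are square integrable for bounded $\xi$. This class contains (4.6) and its relaxed, truncated and extrapolated versions. It excludes methods that change the probability measure or use $W$ explicitly in the coefficients.

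**Theorem 5.3.** *Let $H(z)=L|z|$ with $L>0$, and let $n\ge L^2T$. For every scheme of depth $n$ there is $\xi$ with $|\xi|=1$ such that*
$$
|\widehat Y-Y_0|\ge\Big(\frac L9\sqrt{\frac Tn}\Big)^n .
$$

The logarithmic threshold is already visible for smooth Markov data.

**Theorem 5.4.** *Let $d=1$, $T>0$ and $H(z)=|z|\ln^\alpha(e+|z|)$ with $\alpha\ge0$. If $\alpha\le1/2$, then for every $\varphi\in C_c^\infty(\mathbb R)$ the functions (4.7) converge uniformly on $[0,T]\times\mathbb R$, with error $O(n^{-\delta n})$ for each $\delta<1/2$. If $\alpha>1/2$, there is $\varphi\in C_c^\infty(\mathbb R)$ for which $\sup_xu_n(T,x)\to\infty$.*

Finally we return to the spread market. Put $\|f\|=\sup_{s,t}(|f|+|f_s|)$.

**Theorem 5.5.** *Fix $\kappa,\sigma,r,\gamma$ and $T>0$.*

1. *If $\varpi_1\le\max\{\pi/(4T),\,2k/\pi\}$, then $\|h-h_n\|\le(C/\sqrt n)^n$ for some $C$ and all $n\ge1$. In particular, the iteration converges on every horizon when $\varpi\ge(\pi/(2k))^{1-\gamma}$.*
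2. *There is $\varpi_0>0$ such that for $0<\varpi\le\varpi_0$*
$$
\sup_sh_n(s,0)\ge(1-\gamma)\,2^{2^{n-3}}\quad(n\ge3),\qquad \sup_s|\partial_sh_n(s,0)|\to\infty .
$$
3. *If $h_s^2$ in (4.2) is replaced by $\min(h_s^2,b_*^2)$, then the resulting iterates converge to $h$ at the rate in part 1 for every $\varpi>0$.*

**Remark 5.3.** The time restrictions in [1] do not involve $\varpi$. Part 2 therefore shows that the convergence statements there (Theorems 5.3 and 5.4 of the December 2017 version) need an extra assumption. The proof of Proposition 6.2 in [1] uses a quadratic inequality for the gradient bound, and this inequality has no solution for large $\varpi_1$. The truncation in part 3 is a standard device (see, for example, [10]); the bound (4.4) makes it exact.

**Remark 5.4.** We do not prove, for general $H$, that (5.1) remains necessary when only $\xi=\varphi(W_T)$ is allowed. Theorem 5.5 also leaves an intermediate range of $\varpi$ undecided for the untruncated iteration.

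## 6 Properties of the Feynman–Kac mapping

**Proposition 6.1.** *Let $J=[v,t]$, let $\eta$ be bounded and $\mathcal F_t$-measurable, and let $F$ be progressively measurable with $\|F\|_{1,J}<\infty$. The equation $Y_u=\eta+\int_u^tF\,du'-\int_u^tZ\cdot dW$ has a unique square integrable solution on $J$, and*
$$
\|Y\|_{\infty,J}\le\|\eta\|_\infty+\|F\|_{1,J},\qquad \|Z\|_{2,J}\le\|\eta\|_\infty+\sqrt2\,\|F\|_{1,J}.
$$

**Proof.** For a stopping time $\tau$ in $J$,
$$
\mathbf E_\tau\Big(\int_\tau^t|F_u|\,du\Big)^2=2\,\mathbf E_\tau\int_\tau^t|F_u|\;\mathbf E_u\!\int_u^t|F_{u'}|\,du'\,du\le2\|F\|_{1,J}^2 .
$$
Existence and uniqueness follow from martingale representation. The quantities $Y_\tau$ and $\mathbf E_\tau\int_\tau^t|Z|^2du$ are the conditional mean and the conditional variance of $\eta+\int_\tau^tF\,du$. This gives both bounds. $\square$

**Proposition 6.2.** *Assume (3.2), $|\xi|\le a$ and $T<I(12a)/24$. Then $\sup_n\|Y^n\|_\infty\le M$, where $M$ depends only on $H,T,a$.*

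**Proof.** Put $a_j=2^ja$, $x_j=12a_j$ and $\delta_j=a_j/(2\Phi(x_j))$. Since $\Phi$ is nondecreasing,
$$
\sum_{j\ge0}\delta_j=\frac1{24}\sum_{j\ge0}\frac{x_j}{\Phi(x_j)}\ge\frac{I(12a)}{24}>T .
$$
So $[0,T]$ is a union of consecutive intervals $J_0,\dots,J_m$, numbered backwards from $T$, with $0<|J_j|\le\delta_j$.

Suppose that all $|Y^n|$ are at most $a_j$ at the right end of $J_j$. We claim that $\|H(Z^n)\|_{1,J_j}\le a_j$ for all $n$. This is clear for $n=0$. If it holds for $n$, then Proposition 6.1 gives $\|Z^{n+1}\|_{2,J_j}^2\le(1+\sqrt2)^2a_j^2\le6a_j^2$. By the definition of $\Phi$,
$$
\|H(Z^{n+1})\|_{1,J_j}\le\frac{6a_j^2}{x_j}+|J_j|\,\Phi(x_j)\le a_j .
$$
This proves the claim, and hence $\|Y^n\|_{\infty,J_j}\le2a_j=a_{j+1}$ for all $n$. Induction on $j$ gives the result with $M=a_{m+1}$. $\square$

**Proposition 6.3.** *Let $\psi:\mathbb R\to\mathbb R$ be measurable with values in an interval of length $D$. For $u>t$,*
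$$
\big|\partial_s\mathbf E\psi(\eta_u^{s,t})\big|\le\frac D{\sigma\sqrt{2\pi}}\Big(\frac{2k}{e^{2k(u-t)}-1}\Big)^{1/2}\le\frac D{\sigma\sqrt{2\pi(u-t)}} .
$$

**Proof.** The variable $\eta_u^{s,t}$ has the law of $\mu(u,t)(s+\varsigma\chi)$, where $\chi$ is standard normal and, by (3.1),
$$
\varsigma^2=\sigma^2\int_t^u\mu(v,t)^{-2}dv\ge\sigma^2\,\frac{e^{2k(u-t)}-1}{2k}.
$$
The derivative equals $\varsigma^{-1}\mathbf E\,\chi\,\psi(\mu(u,t)(s+\varsigma\chi))$. Subtract from $\psi$ the midpoint of the interval and use $\mathbf E|\chi|=\sqrt{2/\pi}$. $\square$

## 7 Properties of the iterates

Let $\mathcal G_{v,t}$ be the completed $\sigma$-field generated by the increments of $W$ on $[v,t]$. We use three facts. Each follows by induction on the index of the iterate, from the uniqueness of martingale representation.

- If $\xi$ is $\mathcal G_{t,T}$-measurable, then on $[t,T]$ the processes (5.3) depend only on the increments after $t$. In particular $Y_t^j$ is deterministic; we denote it by $y_t^j(\xi)$.
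- For such $\xi$, the iterates (4.6) have $Z^j=0$ on $[0,t]$. So $y_v^j(\xi)=y_t^j(\xi)$ for $v\le t$.
- If two terminal values agree on an event $B\in\mathcal F_t$, then their processes (5.3) agree on $B\times[t,T]$.

**Definition 7.1.** Bounded $\mathcal G_{t,T}$-measurable variables $\xi,\xi'$ are *$n$-twins at $t$* if $y_t^j(\xi)=y_t^j(\xi')$ for $1\le j\le n$. Their *gap* is $\Delta=y_t^{n+1}(\xi)-y_t^{n+1}(\xi')$.

For $B\in\mathcal G_{v,t}$ with $\mathbf P(B)=1/2$ write
$$
\mathbf 1_B=\frac12+\int_v^t\zeta_u^B\cdot dW_u,\qquad \xi_B=\xi\,\mathbf 1_B+\xi'\,\mathbf 1_{B^c}.
$$

**Proposition 7.2.** *Let $\xi,\xi'$ be $n$-twins at $t$ for a scheme of depth greater than $n$. Let $B,B'\in\mathcal G_{v,t}$ have probability $1/2$. Then $\xi_B,\xi_{B'}$ are $(n+1)$-twins at $v$. For the iteration (4.6) their gap equals*
$$
\Lambda(B)-\Lambda(B'),\qquad\text{where}\quad \Lambda(B)=\mathbf E\int_v^tH(\Delta\zeta_u^B)\,du .
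$$

**Proof.** For the terminal value $\xi_B$ and every $j$,
$$
Y_t^j=y_t^j(\xi)\,\mathbf 1_B+y_t^j(\xi')\,\mathbf 1_{B^c}.
$$
For $j\le n$ this is a constant which does not depend on $B$. By induction on $j\le n$, on $[v,t]$ we have $Z^j=0$, and $Y^j$ is a deterministic function which does not depend on $B$.

The driver of equation $n+1$ on $[v,t]$ is therefore also deterministic and independent of the choice of $B$. The value of $Y^{n+1}$ at $t$ is $y_t^{n+1}(\xi')+\Delta\mathbf 1_B$. Hence $Z^{n+1}=\Delta\zeta^B$ on $[v,t]$, and $y_v^{n+1}(\xi_B)$ does not depend on $B$. For (4.6) we then obtain
$$
y_v^{n+2}(\xi_B)=\tfrac12\big(y_t^{n+2}(\xi)+y_t^{n+2}(\xi')\big)+\Lambda(B).
$$
The first term cancels when $B$ is compared with $B'$. $\square$

Next we construct a coin whose outcome is revealed with a prescribed volatility.

**Proposition 7.3.** *Assume (3.2). Let $\Delta\ne0$, $z\in\mathbb R^d\setminus\{0\}$, $\delta\ge0$, $\varepsilon>0$ and $t=v+\delta+\varepsilon$. Put*
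$$
\tau=\inf\{u\ge0:\ |z\cdot(W_{v+u}-W_v)|=|\Delta|/2\},\qquad m=\mathbf E(\tau\wedge\delta).
$$
*There is $B\in\mathcal G_{v,t}$ with $\mathbf P(B)=1/2$ such that, for every $x>0$,*
$$
|\Lambda(B)-H(z)\,m|\le\frac{\Delta^2/4-|z|^2m}x+\varepsilon\,\Phi(x). \tag{7.1}
$$
*Moreover,*
$$
m\ge\frac34\min\Big(\delta,\frac{\Delta^2}{16|z|^2}\Big), \tag{7.2}
$$
*and for fixed $\delta>0$ we have $|z|^2m\to\Delta^2/4$ as $|z|\to\infty$.*

**Proof.** Let $\mathcal N$ be the standard normal distribution function and $W^1$ the first coordinate of $W$. Define
$$
p=\frac12+\frac{z\cdot(W_{v+\tau\wedge\delta}-W_v)}\Delta\in[0,1],\qquad B=\Big\{\mathcal N\Big(\frac{W^1_t-W^1_{t-\varepsilon}}{\sqrt\varepsilon}\Big)\le p\Big\}.
$$
Then $\mathbf P(B\mid\mathcal F_{v+\delta})=p$, so $\mathbf P(B)=1/2$. On $[v,v+\delta]$ the process $\Delta\zeta^B$ equals $z$ before $v+\tau$ and $0$ afterwards. This interval contributes $H(z)m$ to $\Lambda(B)$. By the Itô isometry,
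$$
\mathbf E\int_{t-\varepsilon}^t|\Delta\zeta_u^B|^2du=\frac{\Delta^2}4-|z|^2m ,
$$
and (7.1) follows from the definition of $\Phi$.

Let $\theta$ be the minimum in (7.2). The maximal inequality gives $\mathbf P(\tau\le\theta)\le4\theta|z|^2/\Delta^2\le1/4$, which proves (7.2). Finally, the law of $|z|^2\tau$ does not depend on $z$ and has mean $\Delta^2/4$. The last assertion follows by monotone convergence. $\square$

For $H(z)=c|z|^2$ the number $\Lambda(B)=c\Delta^2/4$ does not depend on $B$. This case needs a different argument.

**Proposition 7.4.** *Assume (3.2) and $H(z)/|z|^2\to c\ne0$ as $|z|\to\infty$. Let $a\ge16/|c|$ and $T>0$. For every $n\ge1$ there is a $\mathcal G_{T/2,T}$-measurable $\xi_n$ with $|\xi_n|\le a$ and $|y^n_{T/2}(\xi_n)|\ge2^n/|c|$.*

**Proof.** Let $J=[T-\delta,T]$ with $\delta\le T/2$. Take $B\in\mathcal G_{T-\delta,T}$ and $\xi=a\mathbf 1_B$, and write $p_t=\mathbf P(B\mid\mathcal F_t)$, $dp_t=\zeta_t\cdot dW_t$. Define polynomials by
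$$
V_1(p)=ap,\qquad V_{n+1}''=-2c\,(V_n')^2,\quad V_{n+1}(0)=0,\quad V_{n+1}(1)=a .
$$
By Itô's formula, the iterates for the Hamiltonian $c|z|^2$ are $\bar Y^n_t=V_n(p_t)$ and $\bar Z_t^n=V_n'(p_t)\zeta_t$.

The degree of $V_n$ is $d_n=2^{n-1}$. Its leading coefficient $\theta_n$ satisfies
$$
|\theta_{n+1}|=|c|\,\theta_n^2\,\frac{d_n}{2d_n-1}\ge\frac{|c|\theta_n^2}2,\qquad\text{so}\qquad\frac{|c\theta_n|}2\ge\Big(\frac{|c|a}2\Big)^{d_n}.
$$
By Chebyshev's theorem, a monic polynomial of degree $m\ge1$ has maximum modulus at least $2\cdot4^{-m}$ on $[0,1]$. Therefore
$$
\max_{[0,1]}|V_n|\ge\frac4{|c|}\Big(\frac{|c|a}8\Big)^{d_n}\ge\frac{4\cdot2^n}{|c|}. \tag{7.3}
$$

Now compare these with the iterates for $H$. For fixed $j$, Proposition 6.1 bounds $\|Z^j\|_{2,J}$ and $\|\bar Z^j\|_{2,J}$ uniformly in $\delta$ and $B$. For each $\varepsilon>0$ there is $C_\varepsilon$ such that
$$
\big\|H(Z^j)-c|\bar Z^j|^2\big\|_{1,J}\le\varepsilon\|Z^j\|_{2,J}^2+C_\varepsilon\delta+|c|\,\|Z^j-\bar Z^j\|_{2,J}\,\|Z^j+\bar Z^j\|_{2,J}.
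$$
By Proposition 6.1 and induction on $j$, the norms $\|Y^j-\bar Y^j\|_{\infty,J}$ and $\|Z^j-\bar Z^j\|_{2,J}$ tend to zero as $\delta\to0$, uniformly in $B$. For a given $n$, take $\delta$ small and choose $B$ so that $\mathbf P(B)$ is a maximum point in (7.3). $\square$

## 8 Proofs

### 8.1 Proof of Theorem 5.1

Part 1 is Proposition 6.2. For parts 2 and 3 we shall find $t_*\in(0,T)$, $c_0>0$ and $\mathcal G_{t_*,T}$-measurable variables $\xi_n$ such that
$$
|\xi_n|\le a,\qquad |y^n_{t_*}(\xi_n)|\ge c_02^n\quad(n\ge1). \tag{8.1}
$$

*Step 1: (8.1) implies divergence.* Take a partition $(B_n)_{n\ge1}$ of the probability space with $B_n\in\mathcal F_{t_*}$ and $\mathbf P(B_n)=1/(n(n+1))$. Put $\xi=\sum_n\xi_n\mathbf 1_{B_n}$. Then $Y_{t_*}^n=y_{t_*}^n(\xi_n)$ on $B_n$, so
$$
\mathbf E|Y^n_{t_*}|\ge\frac{c_02^n}{n(n+1)}\to\infty .
$$
If $H\ge-C$, then $Y^n\ge-a-CT$. Hence $\mathbf EY_{t_*}^n\to+\infty$, and $Y_0^n\ge\mathbf EY_{t_*}^n-CT\to+\infty$.

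*Step 2: subquadratic $H$.* Let $T>1024\,I(a/64)$. Then $0<\Phi(x)<\infty$ for $x>a/64$. For $n\ge0$ put
$$
D_n=2^{n+1}a,\qquad x_n=\frac{D_n}{64},\qquad\delta_n=\frac{8D_n}{\Phi(x_n)}\le1024\int_{x_n/2}^{x_n}\frac{dx}{\Phi(x)} .
$$
Thus $T_1:=T-\sum_n\delta_n>0$.

We construct $n$-twins at times $t_n$, with values $\pm a$ and with gaps $|\Delta_n|\ge D_n$. The constants $a$ and $-a$ are $0$-twins at $t_0=T$, with gap $2a=D_0$.

Suppose the $n$-twins are constructed. Choose $z$ with
$$
|H(z)|-\frac{|z|^2}{x_n}\ge\frac{\Phi(x_n)}2 .
$$
Choose $x$ large, and then $\varepsilon\le2^{-n-2}T_1$ small, so that
$$
\frac{\Delta_n^2}{4x}+\varepsilon\,\Phi(x)\le\frac{D_n}2 .
$$
Put $t_{n+1}=t_n-\delta_n-\varepsilon$. Let $B$ be the event of Proposition 7.3 on $[t_{n+1},t_n]$ with $\Delta=\Delta_n$ and $\delta=\delta_n$. Let $B'$ be the corresponding event on $[t_n-\varepsilon,t_n]$ with $\delta=0$.

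Since $|H(z)|\ge\Phi(x_n)/2$ and $|H(z)|\ge|z|^2/x_n$, the bound (7.2) gives, for the event $B$,
$$
|H(z)|\,m\ge\frac34\min\Big(\frac{\delta_n\Phi(x_n)}2,\frac{D_n^2}{16x_n}\Big)=3D_n .
$$
By (7.1), $|\Lambda(B)|\ge5D_n/2$ and $|\Lambda(B')|\le D_n/2$. Proposition 7.2 now yields $(n+1)$-twins at $t_{n+1}$ with $|\Delta_{n+1}|\ge2D_n=D_{n+1}$.

All $t_n$ are at least $t_*:=T_1/2$. One of the two $(n-1)$-twins satisfies $|y_{t_*}^n|\ge2^{n-1}a$. This proves (8.1).

*Step 3: the remaining Hamiltonians.* Let $H$ not be subquadratic, and let $T>0$ be arbitrary. If $H(z)/|z|^2$ has a limit at infinity, then this limit is not zero, and Proposition 7.4 gives (8.1).

Otherwise, by (3.2), the ratio has two finite limit points $c\ne c'$. Fix $\Delta\ne0$, $\delta>0$, and $x$ with $\Phi(x)<\infty$. In Proposition 7.3 let $\varepsilon\to0$, and let $|z|\to\infty$ along a sequence with $H(z)/|z|^2\to c$. Then (7.1) gives $\Lambda(B)\to c\Delta^2/4$. The same holds for $c'$. So on an arbitrarily short interval there are events $B,B'$ of probability $1/2$ with
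$$
|\Lambda(B)-\Lambda(B')|\ge|c-c'|\,\Delta^2/8 .
$$
The right side is at least $2|\Delta|$ when $|\Delta|\ge16/|c-c'|$. For $a\ge8/|c-c'|$ we can therefore repeat the induction of Step 2 with intervals of lengths $2^{-n-2}T$. This gives (8.1) with $t_*=T/2$.

*Step 4: the test.* If (5.1) holds, then $I(a)=\infty$ for all $a$, and part 1 gives $T^*(a)=\infty$. If (5.1) fails, then $\Phi(x)\to\infty$ and $I(a)<\infty$ for large $a$. Parts 2 and 3 then give $T^*(a)<\infty$ for large $a$. $\square$

### 8.2 Proof of Theorem 5.2

Condition (5.2) implies that $H$ satisfies (3.2) and is subquadratic. We may assume $M>0$. Itô's formula for $(Y^{n+1})^2$ gives
$$
\|Z^{n+1}\|_2^2\le M^2+2M\|H(Z^n)\|_1\le M^2+\tfrac12\|Z^n\|_2^2+2MT\,\Phi(4M).
$$
Hence $\|Z^n\|_2\le K$ for all $n$, where $K$ depends only on $H,T,M$.

Let $\beta(\delta)$ be the supremum of $\|\lambda(|Z|+|Z'|)\|_{2,J}$ over intervals with $|J|\le\delta$ and processes with $\|Z\|_2,\|Z'\|_2\le K$. For each $\varepsilon>0$ we have $\lambda(\rho)^2\le\varepsilon\rho^2+C_\varepsilon$, so $\beta(\delta)^2\le4\varepsilon K^2+C_\varepsilon\delta$. Thus $\beta(\delta)\to0$ as $\delta\to0$. If $\lambda(\rho)\le C(1+\rho)^\nu$, then Hölder's inequality gives $\beta(\delta)=O(\delta^{(1-\nu)/2})$.

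Divide $[0,T]$ into $m$ equal intervals $J_1,\dots,J_m$, numbered backwards. Put $\beta=\beta(T/m)$, $D_0^n=0$, and
$$
D_j^n=\max\big(\|Y^{n+1}-Y^n\|_{\infty,J_j},\ \|Z^{n+1}-Z^n\|_{2,J_j}\big).
$$
By Proposition 6.1, (5.2) and the Cauchy–Schwarz inequality,
$$
D_j^n\le D_{j-1}^n+\sqrt2\,\beta\,D_j^{n-1}\quad(n\ge1),\qquad D_j^0\le M+K .
$$
Induction gives $D_j^n\le(M+K)\,2^{n+j}(\sqrt2\beta)^n$.

Now take $m=n$; this plays the role of the weight of order $n$ in [1, 9]. We obtain
$$
\|Y^{n+1}-Y^n\|_\infty+\|Z^{n+1}-Z^n\|_2\le(M+K)(1+\sqrt n)\big(4\sqrt2\,\beta(T/n)\big)^n .
$$
Since $\beta(T/n)$ decreases to zero, summation gives convergence at the stated rate. Finally $\|H(Z)-H(Z^n)\|_1\le\beta(T)\|Z-Z^n\|_2\to0$, so the limit solves (4.5). $\square$

### 8.3 Proof of Theorem 5.3

Put $\delta=T/n$ and $t_j=T-j\delta$. For $\mathcal G_{t,T}$-measurable $\xi$, the value $Y_t$ of the solution of (4.5) is deterministic; denote it by $y_t(\xi)$.

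Suppose that $\xi,\xi'$ are $j$-twins at $t_j$ for the given scheme, where $j<n$, and that $D=y_{t_j}(\xi)-y_{t_j}(\xi')>0$. For $0<\theta\le\delta$ let $B_\theta=\{W^1_{t_j}>W^1_{t_j-\theta}\}$. On $[t_j-\theta,t_j)$ the solution of (4.5) with terminal value $\xi_{B_\theta}$ is
$$
Y_u=y_{t_j}(\xi')+D\,\mathcal N\Big(\frac{W_u^1-W^1_{t_j-\theta}+L(t_j-u)}{\sqrt{t_j-u}}\Big).
$$
This follows from Itô's formula, since the only nonzero component of $Z$ is the first one and it is positive. Before $t_j-\theta$ the solution is constant. So $y_{t_{j+1}}(\xi_{B_\theta})=y_{t_j}(\xi')+D\,\mathcal N(L\sqrt\theta)$.

By Proposition 7.2, $\xi_{B_\delta}$ and $\xi_{B_{\delta/4}}$ are $(j+1)$-twins at $t_{j+1}$. Since $L\sqrt\delta\le1$, their true values differ by
$$
D\big(\mathcal N(L\sqrt\delta)-\mathcal N(L\sqrt\delta/2)\big)\ge D\,\frac{L\sqrt\delta}2\,\mathcal N'(1)\ge D\,\frac{L\sqrt\delta}9 .
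$$

Start from the constants $1$ and $-1$ and repeat this step $n$ times. We obtain two terminal values of modulus one with the same output $\widehat Y$. Their values $Y_0$ differ by at least $2(L\sqrt\delta/9)^n$, so one of them has the stated error. $\square$

### 8.4 Proof of Theorem 5.4

If $\alpha\le1/2$, then (5.1) holds, and (5.2) holds with $\lambda(\rho)=O(\rho^\nu)$ for every $\nu>0$. Apply Proposition 6.2 and Theorem 5.2 to $\xi=\varphi(x+W_T)$. Their constants do not depend on $x$, and the first assertion follows.

Let $\alpha>1/2$. Fix an even smooth function $\varphi_0\ge0$ with support in $[-1,1]$ and integral one. Take $\varphi=a\varphi_0$ with $a=N^N$, where $N$ is a large integer. Constants below depend only on $\alpha,T,\varphi_0$. Put $\ell(\rho)=\ln^\alpha(e+\rho)$, and let a prime denote $\partial_x$. The functions $u_n(t,\cdot)$ are even and nonnegative, and they tend to zero at infinity.

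*Step 1: decay in space.* For $\omega\ge0$ set
$$
b_j(\omega)=\sup_{t\le T,\ x}e^{\omega|x|-\omega^2t}|u_j'(t,x)|,\qquad G_j=b_j(0).
$$
By (A.1) and (A.2),
$$
b_{j+1}(\omega)\le Cae^{\omega}+C\,\ell(G_j)\,b_j(\omega). \tag{8.2}
$$
Take $\omega=0$ and put $\beta_j=\ln(e+a+G_j)$. Then $\beta_{j+1}\le\beta_j+C\sqrt{\beta_j}$, so $\sqrt{\beta_j}\le C(N+j)$. Thus for $n\ge N$ and $j\le n$ we have $\ell(G_j)\le n^C$, and (8.2) gives $b_n(\omega)\le e^\omega n^{Cn}$.

Choose $\omega_n=\sqrt{n\ln n}$. Then $|u_n'|\le\exp(C_0\omega_n^2-\omega_n|x|)$. With $R_n=2C_0\omega_n$ we obtain, for $n\ge N$,
$$
\max\big(u_n(t,x),|u_n'(t,x)|\big)\le e^{-\omega_nx/2}\qquad(x\ge R_n). \tag{8.3}
$$

*Step 2: growth of a weighted mass.* Put $m_n(t)=\int e^{\sqrt n\,x}u_n(t,x)\,dx$ for $n\ge N$. Since $u_n(t,x)\le\int_x^\infty|u_n'|\,dx'$, Fubini's theorem gives
$$
\sqrt n\,m_n\le\int e^{\sqrt n\,x}|u_n'|\,dx .
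$$
We also have $H(z)\ge n^\alpha(|z|-\min(|z|,e^n))$. For large $N$ we have $\sqrt n\le\omega_n/4$, and (8.3) gives
$$
\int e^{\sqrt n\,x}\min(|u_n'|,e^n)\,dx\le e^{n+\sqrt nR_n}+1\le e^{Cn\sqrt{\ln n}} .
$$
Consequently,
$$
\int e^{\sqrt n\,x}H(u_n')\,dx\ge n^\alpha\big(\sqrt n\,m_n-e^{Cn\sqrt{\ln n}}\big).
$$
The operator $P_t$ does not decrease the integral of a nonnegative function against $e^{\sqrt n\,x}$. Since $u_{n+1}$ is even and nonnegative, replacing $\sqrt n$ by $\sqrt{n+1}$ does not decrease its weighted integral. Hence (4.7) yields
$$
m_{n+1}(t)\ge n^\alpha\int_0^t\big(\sqrt n\,m_n(v)-e^{Cn\sqrt{\ln n}}\big)_+\,dv . \tag{8.4}
$$

Let $\varepsilon=\min\{1,(\alpha-1/2)/3\}$, $t_N=0$ and $t_{n+1}=t_n+n^{-1-\varepsilon}$. For large $N$, all $t_n$ are less than $T$. We claim that $m_n\ge n^{\varepsilon n}$ on $[t_n,T]$ for all $n\ge N$.

For $n=N$ this follows from $u_N\ge aP_t\varphi_0$, which gives $m_N\ge a$. If the claim holds for $n$, and $N$ is large, then (8.4) gives on $[t_{n+1},T]$
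$$
m_{n+1}\ge\tfrac12\,n^{\alpha-1/2-\varepsilon}\,n^{\varepsilon n}\ge\tfrac12\,n^{2\varepsilon}\,n^{\varepsilon n}\ge(n+1)^{\varepsilon(n+1)} .
$$
This proves the claim.

Finally, (8.3) gives $m_n(T)\le e^{\sqrt nR_n}\sup_xu_n(T,x)+1$. Since $\sqrt nR_n=o(n\ln n)$, the supremum tends to infinity. $\square$

### 8.5 Proof of Theorem 5.5

*Parts 1 and 3.* Put
$$
c_1=\frac1{\sigma\sqrt{2\pi}}\min\Big(2\sqrt T,\frac\pi{\sqrt{2k}}\Big),\qquad b=\frac1{c_1\gamma_1}.
$$
The assumption of part 1 says that $2\sigma^2c_1^2\varpi_1\le1$. Suppose that $|\partial_sh_n|\le b$. Integrate Proposition 6.3 in $u$, using $\int_0^\infty(e^y-1)^{-1/2}dy=\pi$. This gives
$$
|\partial_sh_{n+1}|\le c_1\Big(\frac{\gamma_1b^2}2+(1-\gamma)\varpi_1\Big)\le b .
$$
So the derivatives of $h$ and of all $h_n$ are bounded by $\max(b,b_*)$, and these functions are nonnegative. On this range (4.2) is Lipschitz in $(h,h_s)$. By Proposition 6.3, the error $e_n(t)=\sup_s(|h-h_n|+|\partial_s(h-h_n)|)$ satisfies
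$$
e_{n+1}(t)\le C\int_t^T\frac{e_n(u)}{\sqrt{u-t}}\,du .
$$
Iteration gives $e_n\le\|h\|\,(C\sqrt{\pi T})^n/\Gamma(1+n/2)$, which proves part 1.

The truncated nonlinearity is Lipschitz on all of $\{h\ge0\}$. By (4.4), $h$ is a fixed point of the truncated mapping. The same error estimate proves part 3.

*Part 2.* Assume $\varpi_1\ge1$. Constants below do not depend on $\varpi$ or $n$.

*Step 1: reduction to the heat equation.* Introduce
$$
y=s\,\mu(T,t),\qquad\theta=\sigma^2\int_t^T\mu(T,v)^2dv\in[0,\Theta],\qquad w_n(\theta,y)=\frac{h_n(s,t)-A(t)}{1-\gamma},
$$
where $\Theta$ corresponds to $t=0$. The variable $\mu(T,u)\eta_u^{s,t}$ is normal with mean $y$ and variance $\theta(t)-\theta(u)$. With a prime for $\partial_y$, the iteration (4.3) becomes
$$
w_{n+1}(\theta)=\int_0^\theta P_{\theta-v}\Big[\tfrac12w_n'(v)^2+\varpi_1F_n(v)\Big]dv,\qquad w_0'=0, \tag{8.5}
$$
where
$$
F_n(\theta,y)=\frac1{\sigma^2\mu(T,t)^2}\exp\Big\{-\frac{s^2g(t)/2+h_n(s,t)}{1-\gamma}\Big\}.
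$$
By (3.1) and $h_n\ge0$, we have $0<F_n(v,y)\le Ce^{-cvy^2}$ with $c>0$. The function $F_0$ does not depend on $\varpi$.

Put $G_n=\sup|w_n'|$. By (A.1), $G_{n+1}\le C_1(G_n^2+\varpi_1)$ with $C_1\ge1$. So the number $2C_1\max(G_n,\varpi_1)$ is at most squared at each step, and
$$
G_n\le(2C_1\varpi_1)^{2^n}. \tag{8.6}
$$

*Step 2: smallness far from the origin.* We claim that there are $\varepsilon\in(0,1]$ and $K\ge\sqrt\Theta$ such that, with $R_n=K2^n\varpi_1$,
$$
w_n\le\varepsilon\quad\text{and}\quad|w_n'|\le\varepsilon\qquad\text{for }|y|\ge R_n . \tag{8.7}
$$
For $n=0$ this is clear. Suppose it holds for $n$, and let $|y|\ge2R_n$. Split the Gaussian integral in (8.5) according to whether the integration point lies outside or inside $(-R_n,R_n)$. In the second case the displacement from $y$ is at least $R_n$. By (A.1)–(A.3),
$$
w_{n+1}+|w_{n+1}'|\le C_2\Big(\varepsilon^2+\frac{\varpi_1}{R_n}+(G_n^2+\varpi_1)\,e^{-R_n^2/(4\Theta)}\Big),
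$$
where $C_2\ge1$ does not depend on $\varepsilon$ or $K$.

Take $\varepsilon=1/(3C_2)$. By (8.6), for large $K$ each of the last two terms in the bracket is at most $\varepsilon^2$, uniformly in $n\ge0$ and $\varpi_1\ge1$. This proves (8.7).

*Step 3: the maximum is squared at each step.* Put $M_n(\theta)=\sup_yw_n(\theta,y)$. By (8.7) and the Cauchy–Schwarz inequality,
$$
\int_{-R_n}^{R_n}w_n'(v,y)^2\,dy\ge\frac{(M_n(v)-1)_+^2}{2R_n}.
$$
A normal variable with mean in $[-R_n,R_n]$ and variance at most $\Theta$ lies in $[-2R_n,2R_n]$ with probability at least $1/2$. Integrating (8.5) over the latter interval, we get
$$
M_{n+1}(\theta)\ge\frac1{32R_n^2}\int_0^\theta(M_n(v)-1)_+^2\,dv .
$$
Let $m_n$ be the infimum of $M_n$ over $[\Theta(1-2^{-n}),\Theta]$. If $m_n\ge2$, then
$$
m_{n+1}\ge\frac{m_n^2}{C_3\,8^n\varpi_1^2},\qquad C_3=\max(1,256K^2/\Theta).
$$
Hence $q_n=m_n/(C_38^{n+1}\varpi_1^2)$ satisfies $q_{n+1}\ge q_n^2$ whenever $q_n\ge2$.

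*Step 4: starting the recursion.* Define functions which do not depend on $\varpi$ by
$$
Q_1(\theta)=\int_0^\theta P_{\theta-v}F_0(v)\,dv,\qquad Q_{j+1}(\theta)=\frac12\int_0^\theta P_{\theta-v}\big[Q_j'(v)^2\big]\,dv .
$$
They are bounded and continuous, and so are their derivatives in $y$. By dominated convergence, $Q_j(\theta,y)$ and $Q_j'(\theta,y)$ tend to zero as $|y|\to\infty$. If $Q_j(\theta,\cdot)$ is positive for all $\theta>0$, it is therefore not constant, and $Q_{j+1}$ is positive for $\theta>0$ too. Since $Q_1$ is positive for $\theta>0$, so is $Q_3$.

From (8.5) we have $w_1=\varpi_1Q_1$ and $|w_2'-\varpi_1^2Q_2'|\le C\varpi_1$. It follows that
$$
w_3\ge\tfrac12\varpi_1^4Q_3-C\varpi_1^2 .
$$
The function $Q_3(\cdot,0)$ has a positive minimum on $[7\Theta/8,\Theta]$. So $q_3\ge2$ for all large $\varpi_1$, that is, for all small $\varpi$.

By Step 3, $M_n(\Theta)\ge q_n\ge2^{2^{n-3}}$ for $n\ge3$. By (8.7), also $\sup_y|w_n'(\Theta,y)|\ge(M_n(\Theta)-1)/(2R_n)\to\infty$. Returning to $h_n$ proves part 2. $\square$

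## 9 Appendix

### A.1 Gaussian estimates

Let $\chi$ be standard normal and let $F:\mathbb R\to\mathbb R$ be bounded and measurable. Then $(P_tF)'(x)=t^{-1/2}\,\mathbf E\,\chi F(x+\sqrt t\chi)$, so
$$
|P_tF(x)|+|(P_tF)'(x)|\le(1+t^{-1/2})\,\mathbf E\,(1+|\chi|)\,|F(x+\sqrt t\chi)| . \tag{A.1}
$$
For $\rho\ge0$ the Cauchy–Schwarz inequality gives
$$
\mathbf E(1+|\chi|)e^{\rho|\chi|}\le3e^{\rho^2},\qquad\mathbf E(1+|\chi|)\mathbf 1_{\{|\chi|\ge\rho\}}\le3e^{-\rho^2/4}. \tag{A.2}
$$
For $\beta>0$, splitting the integral at $\theta-v=1/\beta$ gives
$$
\int_0^\theta(\theta-v)^{-1/2}e^{-\beta v}\,dv\le3\beta^{-1/2}. \tag{A.3}
$$

### A.2 The solution of the spread equation

We use the linearization of Kabanov and Kozhevnikov [11]. The substitution $f=\exp\{(s^2g/2+h)/(1-\gamma)\}$ turns (4.1) into
$$
f_t+\frac{\sigma^2}2f_{ss}-\gamma_2sf_s+\frac{\gamma_3s^2/2+r\gamma}{1-\gamma}\,f+\varpi_1=0,\qquad f(s,T)=1 .
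$$
For $\varpi_1=0$ a solution is $f_0(s,t)=\exp\{(s^2g(t)/2+A(t))/(1-\gamma)\}$. The coefficients do not depend on time, so $f(s,t)=f_0(s,t)+\varpi_1\int_t^Tf_0(s,u)\,du$ solves the full equation. By [11], this solution gives the value function. Thus
$$
h(s,t)=A(t)+(1-\gamma)\ln\Big(1+\varpi_1\int_t^T\frac{f_0(s,u)}{f_0(s,t)}\,du\Big).
$$
The functions $g$ and $A$ decrease, so the ratio under the integral is at most one. Hence $h$ is bounded and nonnegative. With $D_u=g(t)-g(u)\in[0,g(0)]$,
$$
|h_s(s,t)|\le\varpi_1\int_t^T|s|D_u\exp\Big\{-\frac{s^2D_u}{2(1-\gamma)}\Big\}du\le\varpi_1T\sqrt{g(0)} .
$$
This is (4.4). Itô's formula for $h(\eta_u^{s,t},u)$ then gives $h=\mathcal L_h$.
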